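\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\R}{\mathcal{R}}
\newcommand{\zb}{\overline{z}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title[Reachable states for backward stochastic parabolic equations]{Reachable states for backward stochastic parabolic equations with Robin boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which initial states, other than zero, can be reached by a backward linear stochastic parabolic equation with Robin boundary conditions and a localized control in dimension $N$. The elliptic operator and the boundary condition have bounded, deterministic, time-independent coefficients. For each $s\geq 1+N/2$, we construct an arbitrarily small deterministic noise coefficient, depending on time and space, for which one scalar control steers every terminal state exactly to every state in the Sobolev space of order $s$ attached to the operator. No bounded adapted noise coefficient has this property for $s<1+N/2$. For a prevalent set of continuous noise coefficients, all states of order $s>1+N/2$ are reachable from zero. When the noise coefficient vanishes and the boundary is smooth, a suitable small random perturbation of the Robin coefficient lets the interior control reproduce a Sobolev class of boundary controls. The main tool is a two-sided mean square estimate for the adjoint equation in a negative Sobolev norm.
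\end{abstract}
\maketitle
\noindent\textbf{\it Keywords:} Stochastic parabolic equations, Reachable space, Exact controllability, Observability, Robin boundary conditions.

\section{Introduction and main results}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W(\cdot)$, with augmented natural filtration $\{\mathcal F_t\}_{t\in[0,T]}$. Given a Banach space $\mathcal X$, we write $L^2_{\mathcal F}(0,T;\mathcal X)$ and $L^\infty_{\mathcal F}(0,T;\mathcal X)$ for the spaces of square integrable and of essentially bounded adapted processes. The space $L^2_{\mathcal F_T}(\Omega;\mathcal X)$ consists of the square integrable $\mathcal F_T$-measurable random variables.

The set $G\subset\mathbb R^N$, $N\geq1$, is open, bounded and connected, its boundary $\Gamma$ is of class $C^2$, and $G_0\Subset G$ is open and nonempty. We set
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0.$$
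The inner product of $L^2(G)$ is $(\cdot,\cdot)$. We use $\|\cdot\|$ for $L^2$ norms and operator norms, and $|\cdot|_\infty$ for supremum norms. Our standing assumptions are the following.
\begin{enumerate}[1)]
\item $\mathcal A\in L^\infty(G;\mathbb R^{N\times N})$ is symmetric and uniformly positive definite, $a_1\in L^\infty(G)$, $B\in L^\infty(G;\mathbb R^N)$ and $\beta\in L^\infty(\Gamma)$. These coefficients are deterministic and independent of time.
\item $\rho\in L^\infty(G)$ is nonnegative, is not the zero function, and vanishes outside $G_0$.
\end{enumerate}

For a noise coefficient $a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$, consider the backward equation
\begin{equation}\label{back}
\begin{cases}
dy+\nabla\cdot(\mathcal A\nabla y)\,dt=(a_1y+a_2Y+B\cdot\nabla y+\mathbbm 1_{G_0}u)\,dt+Y\,dW(t)&\text{in }Q,\\
\partial_\nu^{\mathcal A}y+\beta y=0&\text{on }\Sigma,\\
y(T)=y_T&\text{in }G.
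\end{cases}
\end{equation}
Here $\partial_\nu^{\mathcal A}$ is the conormal derivative, $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$, and $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ is the control. Since $\mathcal F_0$ is trivial, $y(0)$ is a deterministic function.

Let $\R(y_T)\subset L^2(G)$ be the set of all values of $y(0)$ as $u$ varies. Let $\R_\rho(y_T)$ be the subset obtained with \emph{scalar controls} $u(t,x)=\rho(x)v(t)$, where $v\in L^2_{\mathcal F}(0,T;\mathbb R)$.

Boulite, Elgrou and Maniar \cite[Theorem 1.2]{BEM} proved that $0\in\R(y_T)$ for every $y_T$ when $\mathcal A$ is Lipschitz. Their theorem also allows random and time-dependent coefficients. We ask \emph{which other states belong to $\R(y_T)$}.

For the heat operator with $a_2=0$, the mean $\E y$ solves a heat equation, so every reachable state is real analytic in $G\setminus\overline{G_0}$. One might expect a small lower order term $a_2Y$ to leave the reachable set similarly thin. We show that it can turn this set into a whole Sobolev space.

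Let $L$ be the operator in $L^2(G)$ associated with the form
$$\mathfrak a(f,g)=\int_G\big(\mathcal A\nabla f\cdot\nabla g+(B\cdot\nabla f)g+a_1fg\big)\,dx+\int_\Gamma\beta fg\,d\sigma,\qquad f,g\in H^1(G).$$
Fix $\lambda_0\geq0$ such that $\mathfrak a+\lambda_0(\cdot,\cdot)$ is coercive on $H^1(G)$. For $s>0$, put
$$\Hs=D\big((L+\lambda_0)^{s/2}\big),\qquad \|f\|_s=\|(L+\lambda_0)^{s/2}f\|,\qquad \|f\|_{-s}=\|(L^*+\lambda_0)^{-s/2}f\|.$$
The states reached from zero by scalar controls when $a_2=0$ form the space
$$\R^0_\rho=\Big\{\int_0^Tv(t)\,e^{-tL}\rho\,dt:\ v\in L^2(0,T)\Big\}.$$

Our first result is an exact controllability theorem.

\begin{thm}\label{thmexact}
Let $s\geq1+N/2$ and $\varepsilon>0$. There is a deterministic $a_2\in C^\infty((0,T]\times\overline G)$, with $|a_2|_\infty\leq\varepsilon$, which has the following property. For all $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$ and $y_0\in\Hs$, some scalar control $u=\rho v$ gives $y(0)=y_0$ in \eqref{back}, with
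\begin{equation}\label{cost}
\E\int_0^Tv^2\,dt\leq C\big(\E\|y_T\|^2+\|y_0\|_s^2\big)
\end{equation}
and $C$ independent of $y_T$ and $y_0$. Moreover,
$$\R_\rho(y_T)=\Hs+\R_\rho^0\qquad\text{for every }y_T.$$
In particular, $\R_\rho(y_T)=\Hs$ if $\rho\in\Hs$.
\end{thm}

The exponent $1+N/2$ cannot be lowered, even with a random noise coefficient, general controls in $G_0$ and a free choice of the terminal state.

\begin{thm}\label{thmsharp}
Let $0<s<1+N/2$ and $a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$. Then some $y_0\in\Hs$ belongs to none of the sets $\R(y_T)$, $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$.
\end{thm}

Reaching a Sobolev space is typical among deterministic noise coefficients. Following \cite{HSY}, a subset of a Banach space is \emph{prevalent} if it contains a Borel set all of whose translates have full measure for one compactly supported Borel probability measure. Prevalent sets are dense, and a countable intersection of prevalent sets is prevalent.

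\begin{thm}\label{thmgen}
Let $m\geq0$ be an integer. For a prevalent set of $a_2\in C^m(\overline Q)$,
\begin{equation}\label{incl}
\Hs\subset\R_\rho(0)\qquad\text{for all }s>1+\tfrac N2+2(N+2)m.
\end{equation}
For a dense set of $a_2\in L^\infty(Q)$, the inclusion holds with $s=1+N/2$. If $\mathcal A$ is Lipschitz, then $\Hs\subset\R(y_T)$ for every $y_T$, for the same $a_2$ and $s$.
\end{thm}

Our last controllability result concerns randomness that enters only through the Robin coefficient, as the setting of \cite{BEM} permits. For $h\in L^2(\Sigma)$, let $\Lambda h=\psi(0)$, where $\psi$ solves the deterministic boundary control problem
\begin{equation}\label{bdry}
\begin{cases}
\psi_t+\nabla\cdot(\mathcal A\nabla\psi)=a_1\psi+B\cdot\nabla\psi&\text{in }Q,\\
\partial_\nu^{\mathcal A}\psi+\beta\psi=h&\text{on }\Sigma,\\
\psi(T)=0&\text{in }G.
\end{cases}
\end{equation}

\begin{thm}\label{thmrobin}
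In \eqref{back}, take $a_2=0$ and replace $\beta$ by $\beta+\widetilde\beta$, where $\widetilde\beta\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma))$.
\begin{enumerate}[1.]
\item For every $\widetilde\beta$, one has $\R_\rho(0)\subset\R^0_\rho+\Lambda(L^2(\Sigma))$.
\item If $\Gamma$ is smooth and $\varepsilon>0$, there is $\widetilde\beta$ with $|\widetilde\beta|_\infty\leq\varepsilon$ such that $\Lambda h\in\R_\rho(0)$ for every $h\in H_0^{N+1}((0,T/2)\times\Gamma)$, extended by zero to $\Sigma$.
\end{enumerate}
\end{thm}

\begin{rmk}
If $\Gamma$, $\mathcal A$, $a_1$, $B$ and $\beta$ are smooth, then $\Hs$ is contained in $H^s(G)$ and contains all its compactly supported elements; see \cite{See}. For $N=s=2$ and $\rho\in C_c^\infty(G_0)$, Theorem \ref{thmexact} then gives
$$\R_\rho(y_T)=\{f\in H^2(G):\ \partial_\nu^{\mathcal A}f+\beta f=0\}.$$
In general $\mathcal A$ is only measurable. For such matrices the equation with $a_2=0$ need not even be approximately controllable, since $L$ can have compactly supported eigenfunctions when $N\geq3$ \cite{Fil}.
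\end{rmk}

\begin{rmk}
The second part of Theorem \ref{thmrobin} does produce new states. For the Neumann Laplacian, every $f\in\R^0_\rho$ satisfies $\partial_\nu\Delta^kf=0$ on $\Gamma$ for all $k$. If $h$ is smooth, equals $t^{N+1}$ near $t=0$ and vanishes for $t\geq T/4$, then $\Lambda h$ violates this condition for $k=N+1$.
\end{rmk}

Null controllability of backward stochastic parabolic equations was obtained by Carleman estimates in \cite{BRT,TZ,Liu} for Dirichlet conditions and in \cite{Yan,BEM} for Robin conditions. For coupled systems, see \cite{Fad}. The recent papers \cite{HP,HL,LW} study space-dependent noise for forward equations with one control, where it can destroy null controllability.

Reachable spaces have been studied in detail for deterministic heat equations, where they are described in terms of holomorphic functions \cite{DE,HO,SW}. Such descriptions persist under suitable lower order perturbations \cite{ELT,ET}. We know of no earlier determination of a reachable space for \eqref{back} with space-dependent noise. Nor do we know of a linear parabolic equation that was shown to reach a Sobolev space of finite order from a localized control.

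Several of the ideas below have antecedents. In finite dimension, the noise matrix enlarges the controllable subspace through the rank conditions of \cite{Pen} and \cite[Chapter 6]{LZ}. The transfer of energy from high to low frequencies by noise is used in \cite{HPRY} to bound Lyapunov exponents. Our coefficient plays a role similar to that of a scanning sensor \cite{Kha}. That averaging over a random parameter can change controllability properties is a theme of \cite{LZu}.\\

The adjoint of \eqref{back} is the forward equation
\begin{equation}\label{adj}
\begin{cases}
dz-\nabla\cdot(\mathcal A\nabla z)\,dt=[-a_1z+\nabla\cdot(zB)]\,dt-a_2z\,dW(t)&\text{in }Q,\\
\partial_\nu^{\mathcal A}z+\beta z+zB\cdot\nu=0&\text{on }\Sigma,\\
z(0)=z_0&\text{in }G,
\end{cases}
\end{equation}
with $z_0\in L^2(G)$.

We now define the coefficients for which we shall estimate $z$. Let $s\geq1+N/2$ and let $\delta>0$ be small. Put
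\begin{equation}\label{param}
\gamma=s-1-\tfrac N2,\qquad t_j=4^{-j},\qquad I_j=[t_j,t_{j-1}),\qquad \ell_j=t_j^{N+2},\qquad r_j=\delta\sqrt{t_j}.
\end{equation}
Fix $\chi\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[1/4,3/4]$. Fix $\eta\in C_c^\infty(\{|x|<1\};[0,1])$ equal to $1$ for $|x|\leq1/2$.

For $j\geq1$, let $\mathcal J_j$ be the partition of $I_j$ into intervals of length $\ell_j$. Let $(x_{j,k})_k$ be a maximal family of points of $\{x\in G:\operatorname{dist}(x,\Gamma)\geq r_j\}$ with mutual distances at least $2r_j$. Set
$$\chi_J(t)=\chi\Big(\frac{t-\inf J}{\ell_j}\Big)\quad(J\in\mathcal J_j),\qquad \eta_{j,k}(x)=\eta\Big(\frac{x-x_{j,k}}{r_j}\Big).$$
To each family of signs $\xi=(\xi_{J,k})$, with $\xi_{J,k}=\pm1$, we associate the function
\begin{equation}\label{bxi}
b_\xi(t,x)=\sum_{j\geq1}t_j^{\gamma/2}\sum_{J\in\mathcal J_j}\sum_k\xi_{J,k}\,\chi_J(t)\,\eta_{j,k}(x).
\end{equation}
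The terms have disjoint supports. Hence $|b_\xi|_\infty\leq1$, and $b_\xi$ is smooth for $t>0$.

The phrase ``almost every $\xi$'' and the average $\mathsf E$ refer to independent uniform signs. These signs are unrelated to $\Omega$: once they are chosen, $b_\xi$ is a deterministic function.

\begin{thm}\label{thmobs}
Let $s\geq1+N/2$. There is $\delta>0$, depending only on $G$, $L$ and $s$, such that the following holds for every $a^0\in L^\infty(Q)$, every $\varepsilon>0$ and almost every $\xi$. With $a_2=a^0+\varepsilon b_\xi$, there is $C>0$ such that all solutions of \eqref{adj} satisfy
\begin{equation}\label{lower}
\|z_0\|_{-s}^2\leq C\,\E\int_0^T(\rho,z(t))^2\,dt\qquad\text{and}\qquad\|z_0\|_{-s}^2\leq C\,\E\|z(T)\|^2.
\end{equation}
If $a^0=0$, they also satisfy
\begin{equation}\label{upper}
\E\|z(T)\|^2+\E\int_0^T\big(\rho,z(t)-\E z(t)\big)^2\,dt\leq C\|z_0\|_{-s}^2.
\end{equation}
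\end{thm}

No Carleman estimate is needed for this theorem. A component of $z_0$ of frequency $K$ survives for a time of order $K^{-2}$. During this time the noise records its local averages in the martingale part of a weighted mass of $z$, and diffusion does not erase this record. Under Robin conditions the weight is bounded below up to the boundary, so the record covers all of $\overline G$.

\begin{rmk}
For $a^0=0$, Theorem \ref{thmobs} says that $(\E\|z(T)\|^2)^{1/2}$ and $\|z_0\|_{-s}$ are equivalent norms. Thus recovering $z_0$ from $z(T)$ is Lipschitz stable in the norm $\|\cdot\|_{-s}$, without any a priori bound. The estimates for general coefficients in \cite{Lu} are conditional.
\end{rmk}

\begin{rmk}
The exponent in \eqref{incl} is optimal for $m=0$ by Theorem \ref{thmsharp}. We do not claim that it is optimal for $m\geq1$, nor that the order $N+1$ in Theorem \ref{thmrobin} is optimal. The proof of Theorem \ref{thmobs} uses the time dependence of $a_2$ and the fact that $L$ is deterministic.
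\end{rmk}

Section \ref{secpre} collects the tools. The lower estimates \eqref{lower} are proved in Section \ref{seclow}. Section \ref{secup} contains \eqref{upper} and the estimate behind Theorem \ref{thmsharp}. Section \ref{secrob} treats a random Robin coefficient, and Section \ref{seccon} derives Theorems \ref{thmexact}--\ref{thmrobin}. Two deterministic propositions are proved in Appendices \ref{appA} and \ref{appB}.

\section{Well-posedness and preliminary tools}\label{secpre}

From now on, constants $C,c>0$ may depend on the fixed data. They never depend on $z_0$ or on the scales $j$ and $r$.

The variational theory of \eqref{back} and \eqref{adj} in the triple $H^1(G)\subset L^2(G)\subset H^1(G)'$ uses only the boundedness and coercivity of the shifted form; see \cite{BEM,LZ,Yan}. Both equations have unique weak solutions, which depend continuously on the data. It\^o's formula gives
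\begin{equation}\label{dual}
(y(0),z_0)=\E(y_T,z(T))-\E\int_{Q_0}uz\,dxdt.
\end{equation}
The same is true with $\beta+\widetilde\beta$ in place of $\beta$.

Put $S(t)=e^{-tL^*}$. The solution of \eqref{adj} satisfies
\begin{equation}\label{mild}
z(t)=\zb(t)-\int_0^tS(t-\tau)\big(a_2(\tau)z(\tau)\big)\,dW(\tau),\qquad \zb(t):=S(t)z_0=\E z(t).
\end{equation}
Note that $\zb$ does not depend on $a_2$.

We pass from estimates to controls by the following lemma of Douglas \cite{Dou}.

\begin{lm}\label{lmdou}
Let $M$ and $M'$ be bounded operators from Hilbert spaces into $L^2(G)$. A function $f$ equals $Mw$ for some $w$ of norm at most $K$ if and only if $|(f,z_0)|\leq K\|M^*z_0\|$ for all $z_0$. Also, $\operatorname{Ran}M'\subset\operatorname{Ran}M$ if and only if $\|M'^*z_0\|\leq C\|M^*z_0\|$ for some $C$ and all $z_0$.
\end{lm}

In particular, $f\in\Hs$ with $\|f\|_s\leq K$ if and only if $|(f,z_0)|\leq K\|z_0\|_{-s}$ for all $z_0$.

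The next proposition gathers known properties of $S$ and some direct consequences. References and proofs are in Appendix \ref{appA}.

\begin{prop}\label{propS}
\begin{enumerate}[1.]
\item One has $\|S(t)\|\leq e^{\lambda_0t}$. For $0<t\leq1$, with $C$ depending only on $G$ and $L$,
$$\|S(t)f\|_{H^1}\leq Ct^{-1/2}\|f\|,\qquad\|S(t)f-f\|\leq Ct^{1/2}\|f\|_{H^1}.$$
\item The operator $S(t)$ has a kernel $p_t\geq0$. There is $\kappa>0$ such that, for $0<t\leq T+1$,
$$p_t(x,x')+t|\partial_tp_t(x,x')|\leq Cg_t(x-x'),\qquad g_t(x)=(4\pi\kappa t)^{-N/2}e^{-|x|^2/(4\kappa t)}.$$
Hence $\|S(t)f\|_{L^1}+t^{N/4}\|S(t)f\|\leq C\|f\|_{L^1}$ for these $t$.
\item For $t>0$, both $S(t)$ and $S(t)^*$ map $L^2(G)$ into $C(\overline G)$, where they form strongly continuous semigroups. They send nonnegative nonzero functions to functions that are strictly positive on $\overline G$.
\item Let $s>0$. For $0<t\leq1$, there is an operator $F_t$ of rank at most $Ct^{-(N+1)/2}$ with $\|S(t)-F_t\|\leq Ct^s$.
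\end{enumerate}
\end{prop}

We measure $z_0$ through the numbers $\zeta_j=t_j^s\|\zb(t_j)\|^2$.

\begin{lm}\label{lmnorm}
Let $s>0$ and $j_0\geq0$. Up to constants independent of $z_0$,
$$\|z_0\|_{-s}^2\asymp\int_0^{t_{j_0}}t^{s-1}\|\zb(t)\|^2\,dt\asymp\sum_{j\geq j_0}\zeta_j.$$
\end{lm}

\begin{proof}
The operator $A=L^*+\lambda_0$ is invertible, maximal accretive, and sectorial of angle less than $\pi/2$. It therefore satisfies the quadratic estimate of \cite{McI},
$$\int_0^\infty\|(tA)^{s/2}e^{-tA}f\|^2\,\frac{dt}t\asymp\|f\|^2.$$
Take $f=A^{-s/2}z_0$. Since $\|e^{-tA}\|\leq e^{-ct}$, the integral over $(t_{j_0},\infty)$ is at most a constant times the integral over $(t_{j_0}/2,t_{j_0})$. This gives the first equivalence. The second follows from $\|\zb(t')\|\leq e^{\lambda_0}\|\zb(t)\|$ for $t\leq t'\leq1$.
\end{proof}

The next inequality recovers a function from weighted local averages. It is proved in Appendix \ref{appB}.

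\begin{prop}\label{propsamp}
There are $r_*,C_G>0$, depending only on $G$, with the following property. Suppose that $r_j\leq r_*$, that $\phi\in C(\overline G)$ is strictly positive, and that $\max\phi\leq2\min\phi$ on the support of each $\eta_{j,k}$. Then, for all $f\in H^1(G)$,
$$\|f\|^2\leq\frac{C_G}{r_j^N(\min_{\overline G}\phi)^2}\sum_k(\eta_{j,k}\phi,f)^2+C_Gr_j^2\|f\|_{H^1}^2.$$
\end{prop}

Finally, we need a law of large numbers for operators. Let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm. Let $\mathsf E_J$ be the average over the signs $(\xi_{J,k})_k$ of a single interval $J$.

\begin{lm}\label{lmlln}
For large $j$ and $J\in\mathcal J_j$, let $D_J$ be an operator in $L^2(G)$ that depends only on the signs of $J$ and of the intervals to its right. Assume that $\|D_J\|_\HS\leq C\ell_jt_j^\gamma$, with $C$ independent of $\xi$ and $J$. Then, for almost every $\xi$,
$$\Big\|\sum_{J\in\mathcal J_j}(D_J-\mathsf E_JD_J)\Big\|=o(t_j^s)\qquad\text{as }j\to\infty.$$
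\end{lm}

\begin{proof}
If $J'$ lies to the right of $J$, then $D_{J'}-\mathsf E_{J'}D_{J'}$ does not depend on the signs of $J$. The terms of the sum are therefore orthogonal for the norm $(\mathsf E\|\cdot\|_\HS^2)^{1/2}$. There are $3t_j/\ell_j$ of them, so
$$\mathsf E\Big\|\sum_{J\in\mathcal J_j}(D_J-\mathsf E_JD_J)\Big\|_\HS^2\leq C\ell_jt_j^{1+2\gamma}=Ct_j^{2s+1}.$$
Divide by $t_j^{2s}$ and sum over $j$. The resulting series has finite mean, so its terms tend to zero for almost every $\xi$.
\end{proof}

\section{Lower estimates for forward stochastic parabolic equations}\label{seclow}

In this section we prove \eqref{lower}. It will follow from a deterministic inequality.

\begin{prop}\label{proplow}
Let $s\geq1+N/2$, and let $\delta$ be small enough in terms of $G$, $L$ and $s$. Let $\phi\in C([0,T/2]\times\overline G)$ be strictly positive, $a^0\in L^\infty(Q)$ and $\varepsilon>0$. For almost every $\xi$, there is $C>0$ such that $a_2=a^0+\varepsilon b_\xi$ satisfies
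\begin{equation}\label{detlow}
\|z_0\|_{-s}^2\leq C\int_0^{T/2}\big(a_2(t)\phi(t),\zb(t)\big)^2\,dt\qquad\text{for all }z_0\in L^2(G).
\end{equation}
\end{prop}

\begin{proof}
We consider only indices $j$ so large that $t_{j-1}\leq T/2$ and that Proposition \ref{propsamp} applies to $\phi(t)$ for every $t\in I_j$. This is possible because $\phi$ is uniformly continuous and bounded below.

For $a\in L^\infty(Q)$, define $V_j^a:L^2(G)\to L^2(I_j)$ by
$$(V_j^af)(t)=\big(a(t)\phi(t),S(t-t_{j+1})f\big).$$
Thus $V_j^a\zb(t_{j+1})$ is the restriction of $(a\phi,\zb)$ to $I_j$. We abbreviate $V_j=V_j^{b_\xi}$. Then
\begin{equation}\label{wt}
(V_jf)(t)=(w(t),f),\qquad w(t)=S(t-t_{j+1})^*\big(b_\xi(t)\phi(t)\big),\qquad\|w(t)\|\leq Ct_j^{\gamma/2}.
\end{equation}
The restrictions of $w$ to the intervals $J\in\mathcal J_j$ are independent and centered as functions of $\xi$.

\emph{Step 1. The average over the signs.} By independence,
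$$\mathsf E\|V_j\zb(t_{j+1})\|^2=t_j^\gamma\sum_{J\in\mathcal J_j}\int_J\chi_J(t)^2\sum_k\big(\eta_{j,k}\phi(t),\zb(t)\big)^2\,dt.$$
For $t\in I_j$ we have $t-t_{j+1}\geq\frac34t_j$. Proposition \ref{propsamp} and Proposition \ref{propS}(1) therefore give
$$\|\zb(t_{j-1})\|^2\leq e^{2\lambda_0}\|\zb(t)\|^2\leq Ct_j^{-N/2}\sum_k\big(\eta_{j,k}\phi(t),\zb(t)\big)^2+C_1\delta^2\|\zb(t_{j+1})\|^2,$$
where $C_1$ depends only on $G$ and $L$. We fix $\delta\leq r_*$ so that $16^sC_1\delta^2\leq1/4$.

The set of $t\in I_j$ at which some $\chi_J$ equals $1$ has measure at least $t_j$. Average the last inequality over this set and multiply by $t_{j-1}^s=16^st_{j+1}^s$. Since $s=1+N/2+\gamma$, we obtain
\begin{equation}\label{step1}
\zeta_{j-1}\leq C\,\mathsf E\|V_j\zb(t_{j+1})\|^2+\tfrac14\zeta_{j+1}.
\end{equation}

\emph{Step 2. Removing the average.} By \eqref{wt},
$$V_j^*V_j=\sum_{J\in\mathcal J_j}D_J,\qquad D_J=\int_Jw(t)\otimes w(t)\,dt,\qquad\|D_J\|_\HS\leq C\ell_jt_j^\gamma.$$
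Each $D_J$ depends only on the signs of $J$, so $\mathsf E_JD_J=\mathsf ED_J$. By Lemma \ref{lmlln}, for almost every $\xi$,
\begin{equation}\label{step2}
\mathsf E\|V_jf\|^2\leq\|V_jf\|^2+o(t_j^s)\|f\|^2,\qquad\text{uniformly in }f\in L^2(G).
\end{equation}

\emph{Step 3. The term $a^0$ cannot cancel $b_\xi$.} Write $V_j^{a^0}=R_jS(\frac34t_j)$, where $(R_jf)(t)=(a^0(t)\phi(t),S(t-t_j)f)$ and $\|R_j\|\leq C$. Let $\Pi_j$ be the orthogonal projection of $L^2(I_j)$ onto the range of $R_jF_{3t_j/4}$, with $F$ as in Proposition \ref{propS}(4). This projection does not depend on $\xi$, and
$$\operatorname{rank}\Pi_j\leq Ct_j^{-(N+1)/2},\qquad\|(1-\Pi_j)V_j^{a^0}\|\leq Ct_j^s.$$
Let $(e_i)$ be an orthonormal basis of its range. Independence, \eqref{wt} and the Cauchy--Schwarz inequality on each $J$ yield
$$\mathsf E\|\Pi_jV_j\|_\HS^2=\sum_i\sum_{J\in\mathcal J_j}\mathsf E\Big\|\int_Je_i(t)w(t)\,dt\Big\|^2\leq Ct_j^{-(N+1)/2}\ell_jt_j^\gamma=Ct_j^{s+1/2}.$$
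Since $\sum_jt_j^{1/2}<\infty$, it follows that $\|\Pi_jV_j\|^2=o(t_j^s)$ for almost every $\xi$. Now
$$\varepsilon V_j=(1-\Pi_j)V_j^{a_2}-(1-\Pi_j)V_j^{a^0}+\varepsilon\Pi_jV_j,$$
and therefore
\begin{equation}\label{step3}
\|V_jf\|^2\leq3\varepsilon^{-2}\|V_j^{a_2}f\|^2+o(t_j^s)\|f\|^2,\qquad\text{uniformly in }f\in L^2(G).
\end{equation}

\emph{Step 4. Summation.} Combine \eqref{step1}, \eqref{step2} and \eqref{step3} with $f=\zb(t_{j+1})$. For almost every $\xi$, there is $j_0$, independent of $z_0$, such that
$$\zeta_{j-1}\leq C\int_{I_j}(a_2\phi,\zb)^2\,dt+\tfrac12\zeta_{j+1}\qquad\text{for }j\geq j_0.$$
The series $\sum_j\zeta_j$ converges because $z_0\in L^2(G)$. We may thus sum over $j\geq j_0$ and absorb the last term. Lemma \ref{lmnorm} then gives \eqref{detlow}.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
Define
\begin{equation}\label{phi}
\phi(t)=\int_0^{T-t}e^{-\tau L}\rho\,d\tau.
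\end{equation}
By Proposition \ref{propS}(2) and (3), $\phi$ is continuous on $\overline Q$ and strictly positive on $[0,T)\times\overline G$. Formula \eqref{mild} and the stochastic Fubini theorem give
$$\int_0^T(\rho,z(t))\,dt=(\phi(0),z_0)-\int_0^T(a_2\phi,z)\,dW(t).$$
When $a_2$ is deterministic, $\E(a_2\phi,z)=(a_2\phi,\zb)$. Hence the Cauchy--Schwarz inequality, It\^o's isometry and Jensen's inequality give
\begin{equation}\label{ito}
T\,\E\int_0^T(\rho,z)^2\,dt\geq\E\int_0^T(a_2\phi,z)^2\,dt\geq\int_0^T(a_2\phi,\zb)^2\,dt.
\end{equation}
Proposition \ref{proplow} now yields the first inequality in \eqref{lower}.

For the second, use $\widetilde\phi(t)=e^{-(T-t)L}1$ in place of $\phi$. By \eqref{mild},
$$(1,z(T))=(\widetilde\phi(0),z_0)-\int_0^T(a_2\widetilde\phi,z)\,dW(t).$$
Thus $|G|\,\E\|z(T)\|^2\geq\int_0^T(a_2\widetilde\phi,\zb)^2\,dt$, and Proposition \ref{proplow} applies again.
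\end{proof}

\section{Upper estimates for forward stochastic parabolic equations}\label{secup}

We first complete the proof of Theorem \ref{thmobs}.

\begin{proof}[Proof of \eqref{upper}]
Here $a_2=\varepsilon b_\xi$. For $\tau\in[0,T]$ and $f\in L^2(G)$, let $z^{\tau,f}$ solve \eqref{adj} on $(\tau,T)$ with value $f$ at time $\tau$. Consider the quadratic form
$$P_\tau[f]=\E\|z^{\tau,f}(T)\|^2+\E\int_\tau^T(\rho,z^{\tau,f}(t))^2\,dt,$$
and let $P^0_\tau$ be the same form for $a_2=0$.

Iterating \eqref{mild} expresses $z^{\tau,f}$ as a series of iterated It\^o integrals. Their integrands are deterministic, so they are mutually orthogonal. Therefore
\begin{equation}\label{chaos}
P_\tau[f]=P^0_\tau[f]+\sum_{n\geq1}\int_{\tau<\tau_1<\dots<\tau_n<T}P^0_{\tau_n}[f_n]\,d\tau_1\cdots d\tau_n,
\end{equation}
where $f_n=a_2(\tau_n)S(\tau_n-\tau_{n-1})\cdots a_2(\tau_1)S(\tau_1-\tau)f$.

We draw two consequences. First, positivity of $S$ gives $|f_n|\leq\varepsilon^nS(\tau_n-\tau)|f|$. As $\rho\geq0$, this implies $P_\tau[f]\leq e^{\varepsilon^2T}P^0_\tau[|f|]$. By Proposition \ref{propS}, uniformly in $\xi$,
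\begin{equation}\label{PL1}
P_\tau[f]\leq C\|f\|^2\quad(\tau\leq T),\qquad P_\tau[f]\leq C\|f\|_{L^1}^2\quad(\tau\leq T/2).
\end{equation}
A bounded bilinear form on $L^1(G)\times L^1(G)$ has a kernel in $L^\infty(G\times G)$ with the same bound. Hence, for $\tau\leq T/2$, the operator associated with $P_\tau$ has Hilbert--Schmidt norm at most $C$.

Second, let $\tau\leq\tau'\leq T$ and split \eqref{chaos} according to whether $\tau_1>\tau'$ or $\tau_1<\tau'$. This gives
\begin{equation}\label{lyap}
P_\tau[f]=P_{\tau'}[S(\tau'-\tau)f]+\int_\tau^{\tau'}\Big((\rho,S(t-\tau)f)^2+P_t[a_2(t)S(t-\tau)f]\Big)\,dt.
\end{equation}
Taking $\tau=0$ and $\tau'=T$, we see that the left-hand side of \eqref{upper} equals
\begin{equation}\label{lhs}
\|\zb(T)\|^2+\int_0^TP_t[a_2(t)\zb(t)]\,dt.
\end{equation}

Now let $t_{j-1}\leq T/2$, $J\in\mathcal J_j$ and $\tau_J=\sup J$. Define a symmetric operator $D_J$ by
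$$(D_Jf,f)=\int_JP_{\tau_J}\big[S(\tau_J-t)a_2(t)S(t-t_j)f\big]\,dt.$$
For $t\in J$, \eqref{lyap} and \eqref{PL1} give $P_t[f]\leq P_{\tau_J}[S(\tau_J-t)f]+C\ell_j\|f\|^2$. Consequently,
\begin{equation}\label{block}
\int_{I_j}P_t[a_2(t)\zb(t)]\,dt\leq\sum_{J\in\mathcal J_j}\big(D_J\zb(t_j),\zb(t_j)\big)+C\ell_jt_j^{1+\gamma}\|\zb(t_j)\|^2.
\end{equation}

The form $P_{\tau_J}$ depends only on the signs of the intervals to the right of $J$. Also, $\|D_J\|_\HS\leq C\ell_jt_j^\gamma$. Thus Lemma \ref{lmlln} applies to the $D_J$. By \eqref{PL1}, the boundedness of $S$ on $L^1(G)$ and the disjointness of the supports of the $\eta_{j,k}$,
\begin{align*}
\mathsf E_J(D_Jf,f)&=\varepsilon^2t_j^\gamma\int_J\chi_J(t)^2\sum_kP_{\tau_J}\big[S(\tau_J-t)\eta_{j,k}S(t-t_j)f\big]\,dt\\
&\leq Ct_j^\gamma\int_J\sum_k\|\eta_{j,k}S(t-t_j)f\|_{L^1}^2\,dt\leq C\ell_jt_j^\gamma r_j^N\|f\|^2.
\end{align*}
The sum of these bounds over $J\in\mathcal J_j$ is at most $Ct_j^s\|f\|^2$.

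Hence, for almost every $\xi$, there is $j_0$ such that the right-hand side of \eqref{block} is at most $C\zeta_j$ for all $j\geq j_0$ and all $z_0$. For $t_{j_0}\leq t\leq T$ we have $\|\zb(t)\|^2\leq C\zeta_{j_0}$, and there we use the first bound in \eqref{PL1}. Altogether, \eqref{lhs} is at most $C\sum_{j\geq j_0}\zeta_j$. Lemma \ref{lmnorm} gives \eqref{upper}.
\end{proof}

The second upper estimate holds for every noise coefficient, along a particular family of data.

\begin{prop}\label{proptest}
Let $a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$ and $s>0$. For every small $r>0$, there is $z_0\in L^2(G)$ such that
$$\|z_0\|_{-s}^2\geq cr^{2s}\qquad\text{and}\qquad\E\|z(T)\|^2+\E\int_{Q_0}z^2\,dxdt\leq Cr^{N+2}.$$
\end{prop}

\begin{proof}
Fix $x_0\in G\setminus\overline{G_0}$. Let $f_r$ be the positive multiple of $\eta((x-x_0)/r)$ with $\|f_r\|=1$. Then $\|f_r\|_{L^1}\leq Cr^{N/2}$ and $\|f_r\|_{H^1}\leq C/r$. We take
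$$z_0=f_r-S(Mr^2)f_r,$$
where $M\geq1$ is large and fixed, and $r$ is so small that $Mr^2\leq1/2$.

By Proposition \ref{propS}(1) and (2), for $t\leq cr^2$,
$$\|S(t)f_r\|\geq\tfrac34,\qquad\|S(t+Mr^2)f_r\|\leq CM^{-N/4}\leq\tfrac14.$$
The last inequality determines $M$. Thus $\|\zb(t)\|\geq1/2$ on $(0,cr^2)$, and the first assertion follows from Lemma \ref{lmnorm}.

Extend functions by zero outside $G$ and set $\Theta(t)=(g_t+g_{t+Mr^2})*f_r$. Then $g_{t-\tau}*\Theta(\tau)=\Theta(t)$ for $\tau<t$. We claim that
\begin{equation}\label{point}
|\zb(t,x)|\leq C\min(1,r^2/t)\,\Theta(t,x),\qquad0<t\leq T.
\end{equation}
For $t\leq r^2$, this follows from the bound on $p_t$. For $t\geq r^2$, write $\zb(t)=-\int_t^{t+Mr^2}\partial_\tau S(\tau)f_r\,d\tau$. Then use the bound on $\partial_\tau p_\tau$, together with $g_\tau\leq(1+M)^{N/2}g_{t+Mr^2}$ on the interval of integration.

By \eqref{mild}, $z=\sum_{n\geq0}z^{(n)}$, where
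$$z^{(0)}=\zb,\qquad z^{(n+1)}(t)=-\int_0^tS(t-\tau)\big(a_2(\tau)z^{(n)}(\tau)\big)\,dW(\tau).$$
Put $m_n(t,x)=(\E\,z^{(n)}(t,x)^2)^{1/2}$. It\^o's isometry, Minkowski's inequality and the Gaussian bound give
$$m_{n+1}(t,x)^2\leq C|a_2|_\infty^2\int_0^t\big(g_{t-\tau}*m_n(\tau)\big)(x)^2\,d\tau.$$
Since $\int_0^\infty\min(1,r^2/\tau)^2\,d\tau=2r^2$, we obtain from \eqref{point}, by induction,
$$m_n(t,x)^2\leq\frac{C^nt^{n-1}}{(n-1)!}\,r^2\,\Theta(t,x)^2,\qquad n\geq1.$$
Summing the $m_n$, we find
$$\E\,z(t,x)^2\leq C\big(r^2+\min(1,r^2/t)^2\big)\Theta(t,x)^2.$$

The support of $f_r$ stays at a fixed positive distance from $G_0$, so $\Theta\leq Cr^{N/2}$ on $Q_0$. The same bound holds on $\{T\}\times G$. Integration gives the second assertion.
\end{proof}

\section{Observability inequality for a random Robin coefficient}\label{secrob}

In this section $a_2=0$ and $\Gamma$ is smooth. We write $\mathcal K=H_0^{N+1}((0,T/2)\times\Gamma)$. The operators $L$, $S$ and $\Lambda$ still correspond to the unperturbed coefficient $\beta$.

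\begin{prop}\label{proprob}
For every $\varepsilon>0$, there is $\widetilde\beta\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma))$ with $|\widetilde\beta|_\infty\leq\varepsilon$ such that the solutions of \eqref{adj}, with $\beta+\widetilde\beta$ in place of $\beta$, satisfy
$$(\Lambda h,z_0)^2\leq C\|h\|_{\mathcal K}^2\,\E\int_0^T(\rho,z)^2\,dt\qquad\text{for all }h\in\mathcal K,\ z_0\in L^2(G).$$
\end{prop}

\begin{proof}
By the Gram--Schmidt process, $\mathcal K$ has an orthonormal basis $(h_n)_{n\geq1}$ consisting of smooth compactly supported functions. The manifold $(0,T/2)\times\Gamma$ has dimension $N$. Hence the embedding $\mathcal K\subset H^{(N+1)/2}$ is Hilbert--Schmidt, and $H^{(N+1)/2}\subset L^\infty$. It follows that $\sum_n|h_n|_\infty^2<\infty$.

We first attach a deterministic Robin coefficient to each $h_n$. Let $\psi_n$ solve \eqref{bdry} with $h=h_n/|h_n|_\infty$. Duality and Proposition \ref{propS}(2), (3) give
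$$|(\psi_n(t),f)|\leq\int_t^T\int_\Gamma|S(\tau-t)f|\,d\sigma d\tau\leq C\int_t^T(\tau-t)^{-1/2}\,d\tau\,\|f\|_{L^1}.$$
Thus the $\psi_n$, and hence their traces, are uniformly bounded.

Let $\phi$ be given by \eqref{phi}, and let $\mu>0$ be its minimum on $[0,T/2]\times\overline G$. Choose $0<\theta\leq\varepsilon\mu/2$ so small that $\phi_n=\phi+\theta\psi_n\geq\mu/2$ on this set for all $n$. Define
$$\beta_n=-\frac{\theta h_n}{|h_n|_\infty\,\phi_n}\quad\text{on }(0,T/2)\times\Gamma,\qquad\beta_n=0\quad\text{elsewhere on }\Sigma.$$
Then $|\beta_n|_\infty\leq\varepsilon$. Moreover, $\phi_n(T)=0$ and
\begin{equation}\label{phin}
-\langle\partial_t\phi_n,f\rangle+\mathfrak a(\phi_n,f)+\int_\Gamma\beta_n\phi_nf\,d\sigma=(\rho,f)\qquad\text{for }f\in H^1(G).
\end{equation}
The pair $\phi_0=\phi$, $\beta_0=0$ also satisfies \eqref{phin}.

Next we select one of these coefficients in an adapted way. Take a strictly decreasing sequence $\tau_n\to0$ in $(0,T/2)$ such that $h_n=0$ for $t\leq\tau_n$. Put
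$$q_n=\frac{|h_n|_\infty^2}{2\sum_i|h_i|_\infty^2},$$
and let $A_n$ be an event of probability $q_n$ determined by $W(\tau_n)-W(\tau_{n+1})$. The $A_n$ are independent. The events
$$E_n=A_n\setminus\bigcup_{i>n}A_i\in\mathcal F_{\tau_n},\qquad n\geq1,$$
are disjoint and satisfy $\mathbb P(E_n)\geq q_n/2$. The complement $E_0$ of their union has probability at least $1/2$. Since $\beta_n$ vanishes up to time $\tau_n$, the process $\widetilde\beta=\sum_n\mathbbm 1_{E_n}\beta_n$ is adapted.

As $a_2=0$, equation \eqref{adj} is solved path by path. Testing \eqref{phin} with $z$ shows that $X=\int_0^T(\rho,z)\,dt$ takes the constant value $X_n=(\phi_n(0),z_0)$ on $E_n$. For $n\geq1$,
$$X_n-X_0=\theta\,(\Lambda h_n,z_0)/|h_n|_\infty.$$
Therefore
$$\sum_{n\geq1}(\Lambda h_n,z_0)^2\leq C\sum_{n\geq1}q_n(X_n^2+X_0^2)\leq C\,\E X^2\leq C\,\E\int_0^T(\rho,z)^2\,dt.$$
It remains to expand $h$ in the basis $(h_n)$ and apply the Cauchy--Schwarz inequality.
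\end{proof}

\section{Exact controllability results}\label{seccon}

Let $\Phi v$ be the value of $y(0)$ for $y_T=0$ and $u=\rho v$. Let $\Psi y_T$ be the value of $y(0)$ for $u=0$. By linearity and \eqref{dual},
$$\R_\rho(y_T)=\Psi y_T+\operatorname{Ran}\Phi,\qquad\Phi^*z_0=-(\rho,z(\cdot)),\qquad\Psi^*z_0=z(T).$$

\begin{proof}[Proof of Theorem \ref{thmexact}]
Take $a_2=\varepsilon b_\xi$, with $\xi$ such that \eqref{lower} and \eqref{upper} hold. By \eqref{upper} and Lemma \ref{lmdou}, we have $\Psi y_T\in\Hs$ and $\|\Psi y_T\|_s^2\leq C\,\E\|y_T\|^2$. For $y_0\in\Hs$, the first inequality in \eqref{lower} gives
$$|(y_0-\Psi y_T,z_0)|\leq C\|y_0-\Psi y_T\|_s\,\|\Phi^*z_0\|.$$
Lemma \ref{lmdou} provides $v$ such that $\Phi v=y_0-\Psi y_T$ and \eqref{cost} holds.

For an arbitrary scalar control $v$, formula \eqref{dual} reads
$$\Big(\Phi v+\int_0^T\E v(t)\,e^{-tL}\rho\,dt,\ z_0\Big)=-\E\int_0^Tv\,(\rho,z-\zb)\,dt.$$
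By \eqref{upper}, the right-hand side is bounded by $C\|v\|\,\|z_0\|_{-s}$. Hence $\operatorname{Ran}\Phi\subset\Hs+\R^0_\rho$. The right-hand side vanishes for deterministic $v$, so $\R^0_\rho\subset\operatorname{Ran}\Phi$. We have already shown that $\Hs\subset\operatorname{Ran}\Phi$ and $\Psi y_T\in\Hs$. Thus $\R_\rho(y_T)=\Hs+\R^0_\rho$.

Finally, $e^{-tL}$ is a strongly continuous semigroup on $\Hs$, so $\R^0_\rho\subset\Hs$ when $\rho\in\Hs$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
Suppose that $\Hs$ lies in the range of the bounded map $(y_T,u)\mapsto y(0)$. By \eqref{dual} and Lemma \ref{lmdou},
$$\|z_0\|_{-s}^2\leq C\Big(\E\|z(T)\|^2+\E\int_{Q_0}z^2\,dxdt\Big)\qquad\text{for all }z_0.$$
Proposition \ref{proptest} then gives $r^{2s}\leq Cr^{N+2}$ for all small $r$. This is impossible when $s<1+N/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmgen}]
With $\phi$ as in \eqref{phi}, let $\mathcal E_s$ be the set of $a_2\in L^\infty(Q)$ for which \eqref{detlow} holds with some constant. For a fixed constant this is a closed condition, so $\mathcal E_s$ is a countable union of closed sets. By \eqref{ito} and Lemma \ref{lmdou}, $\Hs\subset\R_\rho(0)$ whenever $a_2\in\mathcal E_s$. Proposition \ref{proplow}, with $\varepsilon$ arbitrarily small, shows that $\mathcal E_{1+N/2}$ is dense in $L^\infty(Q)$.

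Now let $s>1+N/2+2(N+2)m$. The $j$-th term of \eqref{bxi} has $C^m(\overline Q)$ norm at most $Ct_j^{\gamma/2-(N+2)m}$, which is summable. Hence $\xi\mapsto b_\xi$ is continuous from the compact space of signs into $C^m(\overline Q)$, and its law has compact support. By Proposition \ref{proplow}, every translate of $\mathcal E_s\cap C^m(\overline Q)$ has full measure for this law. This set is therefore prevalent. Intersecting over a sequence of exponents decreasing to $1+N/2+2(N+2)m$ gives \eqref{incl}.

If $\mathcal A$ is Lipschitz, \cite[Theorem 1.2]{BEM} gives $0\in\R(y_T)$. By linearity, $\R(y_T)=\R(0)\supset\R_\rho(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrobin}]
Let $y_T=0$ and $u=\rho v$. Taking expectations in the weak formulation, we see that $\E y$ solves the deterministic equation with source $\rho\,\E v$ and boundary condition
$$\partial^{\mathcal A}_\nu\E y+\beta\,\E y=h,\qquad h=-\E(\widetilde\beta y)\in L^2(\Sigma).$$
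Thus $y(0)=\E y(0)\in\R^0_\rho+\Lambda h$, which proves the first part. The second part follows from Proposition \ref{proprob} and Lemma \ref{lmdou}.
\end{proof}

\appendix
\section{Proof of Proposition \ref{propS}}\label{appA}

1. The first two bounds are standard for the analytic semigroup associated with a coercive form. For the third, put $w(t)=S(t)f-f$. Coercivity and Young's inequality give
$$\tfrac12\tfrac d{dt}\|w\|^2=-\mathfrak a(w,w)-\mathfrak a(w,f)\leq\lambda_0\|w\|^2+C\|f\|_{H^1}^2.$$
Since $w(0)=0$, Gronwall's inequality concludes the argument.

2. Positivity of the semigroup is recalled in \cite[Section 4.2]{AEG}. By \cite[Theorem 1.1]{EW}, which covers Lipschitz domains, bounded measurable coefficients and any $\beta\in L^\infty(\Gamma)$,
$$p_t(x,x')\leq Ct^{-N/2}e^{-c|x-x'|^2/t}e^{Ct}\qquad\text{for all }t>0.$$
Analyticity and the factorization $(L^*)^2S(t)=S(t/3)\,(L^*)^2S(t/3)\,S(t/3)$ then give $|\partial_t^2p_t|\leq Ct^{-2-N/2}$ on bounded time intervals. For $0<\theta\leq t$, Taylor's formula yields
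$$|\partial_tp_t(x,x')|\leq\frac2\theta\sup_{t\leq\tau\leq2t}p_\tau(x,x')+\theta\sup_{t\leq\tau\leq2t}|\partial_\tau^2p_\tau(x,x')|.$$
The choice $\theta=te^{-c|x-x'|^2/(4t)}$ gives the claim with $\kappa=1/c$.

3. This is \cite[Theorem 4.5]{AEG} together with the paragraph preceding it. That result applies on bounded connected Lipschitz domains to forms with real bounded measurable coefficients and real $\beta\in L^\infty(\Gamma)$. It therefore covers both $L$ and $L^*$.

4. Denote singular values by $\sigma_n$. Those of the embedding $H^1(G)\subset L^2(G)$ are $O(n^{-1/N})$. Fix an integer $q\geq2Ns$. By part 1 and the product inequality for singular values,
$$\sigma_{qn}(S(t))\leq\sigma_n(S(t/q))^q\leq C\big(t^{-1/2}n^{-1/N}\big)^q.$$
For $n=\lceil t^{-(N+1)/2}\rceil$, the right-hand side is at most $Ct^{q/(2N)}\leq Ct^s$. We take for $F_t$ the singular value expansion of $S(t)$ truncated after $qn$ terms. \qed

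\section{Proof of Proposition \ref{propsamp}}\label{appB}

Write $r=r_j$. Since $\Gamma$ is of class $C^2$, there is $r_*>0$ such that, for $r\leq r_*$, every point of $G$ lies within distance $r$ of $\{x\in G:\operatorname{dist}(x,\Gamma)\geq r\}$. By maximality of the family $(x_{j,k})_k$, the balls $U_k=\{|x-x_{j,k}|<3r\}$ cover $G$. By separation, each point of $\mathbb R^N$ lies in at most $4^N$ of them.

Extend $f$ to $\mathbb R^N$ so that $\|f\|_{H^1(\mathbb R^N)}\leq C\|f\|_{H^1(G)}$, with $C$ depending only on $G$. Put
$$w_k=\frac{\eta_{j,k}\phi}{\int_G\eta_{j,k}\phi\,dx}.$$
This is a probability density supported in $U_k$. The assumption on $\phi$ gives $w_k\leq Cr^{-N}$, with $C$ depending only on $N$.

Let $\overline f_k$ be the mean of $f$ over $U_k$. Jensen's inequality gives
$$|(w_k,f)-\overline f_k|^2\leq Cr^{-N}\int_{U_k}|f-\overline f_k|^2\,dx.$$
Together with Poincar\'e's inequality on $U_k$, this yields
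$$\int_{U_k}f^2\,dx\leq Cr^N(w_k,f)^2+Cr^2\int_{U_k}|\nabla f|^2\,dx.$$
We sum over $k$ and use $\int_G\eta_{j,k}\phi\,dx\geq cr^N\min_{\overline G}\phi$. \qed

\end{document}
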